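# Determining the number of factors in a generalised dynamic factor model at the static rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of common shocks in a panel of $N$ series observed over $T$ periods, when the loadings are unknown filters of infinite order and strong and weak factors coexist. We first replace the residual variance of the usual information criteria by its maximum over cross-sectional weights, which is the value of a convex programme. Then we prove that the resulting criterion is consistent with the static penalty of Bai and Ng, provided that the loadings have half a derivative in frequency. Thus the weakest factor only needs a strength of larger order than $1+N/T$. Finally, we show that the minimax threshold for loadings with $s$ derivatives is $1+N/T+NT^{-2s}$. When $N$ and $T$ are proportional, dynamic factors can therefore be counted at the static rate if and only if $s\ge 1/2$.

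## 1 Introduction

Large panels of economic and financial time series are usually summarised by a few common shocks. Different series react to a shock with different delays and different persistence. The natural description of such a panel is the generalised dynamic factor model of Forni et al. (2000) and Forni and Lippi (2001). Its loadings are unknown filters of infinite order, and a single shock may generate infinitely many static factors.

Every application starts by counting the factors. For static factors, see Bai and Ng (2002), Alessi et al. (2010), Onatski (2010) and Ahn and Horenstein (2013). For dynamic factors, Amengual and Watson (2007), Bai and Ng (2007) and Bai et al. (2015) treat loadings with finitely many lags. Hallin and Liška (2007), Onatski (2009), Cavicchioli et al. (2016) and Barigozzi and Farnè (2021) allow infinitely many lags and work with an estimated spectral density matrix.

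Our starting point is the criterion of Bai and Ng (2002). It compares the sample eigenvalues with a threshold slightly above $1+N/T$, which we call the *static rate*. Passemier et al. (2017) and Wang and Jiang (2022) improved this criterion by changing its estimate of the residual variance. The latter authors left the extension to dynamic factors for future work. We show that a different change of the residual variance gives such an extension with no loss in the rate.

The available results for infinitely many lags are far from this rate. With a lag window of size $M_T$, Hallin and Liška (2007) assume linearly diverging eigenvalues and require a threshold of larger order than $1+N/M_T^2+N\sqrt{M_T/T}$. This is at least $N^{3/5}$ when $N=T$. Barigozzi and Farnè (2021) allow weaker factors under a sparse idiosyncratic spectral density. Barigozzi and Hallin (2024, Section 8) report a result of Onatski that extends the consistency of the Hallin–Liška criterion to very weak factors; we know it only through their account. However, a weak factor next to a strong one creates a conflict. A wide frequency window lets the strong factor leak into the lower eigenvalues, while a narrow window inflates the noise eigenvalues. We prove in Section 5 that, for $N=T$, thresholding the eigenvalues of the band-averaged periodogram fails below strength $N^{1/3}$, whatever the bandwidth.

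We avoid the conflict by using two scales. Factors are removed on very narrow frequency arcs. The residuals are then pooled over all arcs with one common weight matrix, chosen to make the pooled residual variance as large as possible. The contributions are as follows.

First, the new criterion is consistent whenever the strength of the weakest factor is of larger order than $1+N/T$. The errors only have to satisfy the spectral norm bound used in the static theory. If $N/T$ converges to a positive limit and the noise has no outlying eigenvalues, a fully data-driven version counts factors whose strength diverges arbitrarily slowly (Theorem 1).

Second, with slightly more than half a derivative, dynamic factors in general position cost nothing even at the level of constants. The leading eigenvalues of the rest of the panel are recovered up to $o_P(1)$, so the static phase transition for bounded factors is preserved (Theorem 2).

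Finally, we find the minimax threshold for every smoothness and every relation between $N$ and $T$. We do so both for our measure of strength and for the classical dynamic eigenvalue (Theorem 3).

Section 2 introduces the weighted residual variance and its bounds. Section 3 constructs the criterion and proves its consistency. Section 4 establishes optimality, and Section 5 gives the comparison with eigenvalue thresholding. Three auxiliary lemmas are proved in the Appendix.

## 2 Estimation on the residual variance in a generalised dynamic factor model

### 2.1 A weighted residual variance

We observe

$$X_t=\chi_t+e_t,\qquad \chi_t=\sum_{k\in\mathbb Z}\Lambda_kF_{t-k},\qquad t=1,\dots,T, \tag{1}$$

where $F_t$ is the vector of the $M$ dynamic factors, the $\Lambda_k$ are nonrandom real $N\times M$ matrices, and $e_t$ is the idiosyncratic error. The matrices $X,\chi,e,F$ collect the columns $t=1,\dots,T$, and $\Lambda(\omega)=\sum_k\Lambda_ke^{-ik\omega}$.

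All integrals are taken with respect to $d\omega/2\pi$, over $[0,2\pi)$ unless indicated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. The positive constants $C$ and $c_0$ may change from line to line. The model may depend on $N$ and $T$, but the constants $\kappa,s,L$ below do not.

**Assumption 1.** $\mathbb EF_t=0$, $\mathbb EF_tF_{t'}'=1\{t=t'\}I_M$, the fourth moments are finite, and for all $i,j,t_1,t_2$,
$$\sum_{t_3,t_4}\big|\operatorname{cum}(F_{it_1},F_{jt_2},F_{it_3},F_{jt_4})\big|\le\kappa .$$

**Assumption 2.** For some $s>0$, $\ \sum_k(1\vee|k|)^{2s}\|\Lambda_k\|_F^2\le LN$.

**Assumption 3.** $\|e\|^2=O_P(N+T)$.

Assumption 2 says that $\Lambda(\omega)$ has $s$ derivatives in $L^2$, and it allows pervasive factors. Assumption 3 is standard for static models (Moon and Weidner, 2015). It permits cross-sectional and serial dependence. We do not require $e$ to be stationary or independent of $F$.

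Fix an integer $1\le J\le T/4$ and divide $[0,2\pi)$ into equal arcs $A_1,\dots,A_J$. The number $J$ will be almost as large as $T$. Define the taper $h_t=\min\{1,t/J,(T+1-t)/J\}$ for $1\le t\le T$, and $h_t=0$ otherwise. Then $\bar h=T^{-1}\sum_t h_t^2$ lies in $[1-2J/T,1]$.

Let $\phi(\omega)\in\mathbb C^T$ have entries $T^{-1/2}h_te^{-it\omega}$. For any matrix $Y$ with $T$ columns, put

$$d_Y(\omega)=Y\phi(\omega),\qquad Q_b=\int_{A_b}\phi\phi^*,\qquad Y_{[b]}=YQ_b^{1/2}.$$

Thus $Y_{[b]}Y_{[b]}^*=\int_{A_b}d_Yd_Y^*$ is the tapered periodogram integrated over $A_b$. Since $\sum_bQ_b=\operatorname{diag}(h_t^2)/T$,

$$\sum_bQ_b\preceq \frac{I}{T},\qquad \operatorname{tr}Q_b=\frac{\bar h}{J},\qquad \|Q_b\|_F^2\le\frac{\bar h}{JT}. \tag{2}$$

Let $v_m(Y)=\sum_{j>m}\sigma_j^2(Y)$. Its square root is the Frobenius distance from $Y$ to the matrices of rank at most $m$. Let $\mathcal W$ be the set of positive semidefinite Hermitian $N\times N$ matrices of trace one. We define

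$$V(m,W)=\sum_{b=1}^Jv_m\big(W^{1/2}X_{[b]}\big),\qquad D(m)=\max_{W\in\mathcal W}V(m,W). \tag{3}$$

The choice $W=I/N$ gives the usual residual variance after $m$ dynamic principal components. Moreover,

$$v_m\big(W^{1/2}X_{[b]}\big)=\min_\Pi\operatorname{tr}\big(WX_{[b]}\Pi X_{[b]}^*\big), \tag{4}$$

where $\Pi$ ranges over the orthogonal projections of corank $m$. Hence $V(m,\cdot)$ is concave. Each term is the sum of the smallest eigenvalues of $X_{[b]}^*WX_{[b]}$, so $D(m)$ is the value of a semidefinite programme of polynomial size (Overton and Womersley, 1992).

The population counterpart of $D(M-1)$ is the *strength of the weakest factor*,

$$\theta=\max_{W\in\mathcal W}\int\lambda_M\big(\Lambda(\omega)^*W\Lambda(\omega)\big). \tag{5}$$

For Section 4 we also need a localised version. If $K$ divides $J$, group consecutive arcs into $K$ equal bands $I_1,\dots,I_K$. Define $D_K(m)$ and $\theta_K$ as in (3) and (5), but with a separate $W\in\mathcal W$ on each band. Then $D_1=D$ and $\theta_1=\theta$.

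Let $\bar\Lambda_b=J\int_{A_b}\Lambda$, and let $\bar\Lambda$ be the step function equal to $\bar\Lambda_b$ on $A_b$. Put

$$\nu_K^2=\sum_{l=1}^K\Big\|\sum_{A_b\subset I_l}eQ_be'\Big\|,\qquad \eta^2=\sum_b\big\|\chi_{[b]}-\bar\Lambda_bF_{[b]}\big\|_F^2,\qquad \Delta=LNJ^{-2\min(s,1)} .$$

By (2), $\nu_1^2\le\|e\|^2/T$ for every $J$. This is why narrow arcs do not inflate the noise.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold with an absolute constant $C$.*

*(a) $\int\|\Lambda-\bar\Lambda\|_F^2\le C\Delta$ and $\mathbb E\eta^2\le C\Delta$.*

*(b) $\sqrt{D_K(M)}\le\nu_K+\eta$.*

*(c) If $M\ge1$, then with probability at least $1-16(2+\kappa)M^2J/T$,*
$$\sqrt{D_K(M-1)}\ge\sqrt{\theta_K/8}-C\sqrt\Delta-\nu_K-\eta .$$

*Proof.* (a) The first bound is Lemma A.1 with $p=1$ and $K=J$, because $\bar\Lambda$ is the best approximation of $\Lambda$ by a function that is constant on each arc.

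For the second, we quantify the classical approximation $d_\chi\approx\Lambda d_F$ (Brillinger, 1981). Collecting the coefficients of $F_t$ gives
$$d_\chi(\omega)-\Lambda(\omega)d_F(\omega)=T^{-1/2}\sum_{t\in\mathbb Z}e^{-it\omega}\Big\{\sum_k(h_{t+k}-h_t)\Lambda_ke^{-ik\omega}\Big\}F_t .$$
By the orthonormality of the $F_t$ and Parseval's identity,

$$\mathbb E\int\|d_\chi-\Lambda d_F\|^2=\sum_k\|\Lambda_k\|_F^2\;\frac1T\sum_t(h_{t+k}-h_t)^2. \tag{6}$$

Since $\sum_t(h_{t+1}-h_t)^2=2/J$, the last factor is at most $\min\{2,\,2k^2/(JT)\}\le2\min(1,k^2/J^2)$. So (6) is at most $2\Delta$. Also,
$$\mathbb E\int\|(\Lambda-\bar\Lambda)d_F\|^2=\bar h\int\|\Lambda-\bar\Lambda\|_F^2\le C\Delta .$$
As $\eta^2=\int\|d_\chi-\bar\Lambda d_F\|^2$, part (a) follows.

(b) The function $\sqrt{v_m}$ is 1-Lipschitz in the Frobenius norm. For any matrices $0\preceq W_b\preceq I$, Minkowski's inequality therefore gives

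$$\Big|\Big\{\sum_bv_m(W_b^{1/2}X_{[b]})\Big\}^{1/2}-\Big\{\sum_bv_m(W_b^{1/2}\bar\Lambda_bF_{[b]})\Big\}^{1/2}\Big|\le\Big\{\sum_b\operatorname{tr}(W_b\,eQ_be')\Big\}^{1/2}+\eta. \tag{7}$$

If $W_b\in\mathcal W$ is constant on each band, the right side is at most $\nu_K+\eta$. For $m=M$ the second sum on the left vanishes. This proves (b).

(c) For any matrix $Q$, the $(i,j)$ entry of $FQF'$ has mean $1\{i=j\}\operatorname{tr}Q$ and variance at most $(2+\kappa)\|Q\|_F^2$. Indeed, each of the two pairings contributes at most $\|Q\|_F^2$, and the cumulant term contributes at most $\kappa\|Q\|_F^2$ by the Schur test. By (2) and $\bar h\ge1/2$,

$$\mathbb E\big\|(J/\bar h)F_{[b]}F_{[b]}^*-I_M\big\|_F^2\le2(2+\kappa)M^2J/T. \tag{8}$$

Call $b$ good if $\sigma_M^2(F_{[b]})\ge1/(4J)$. By (8), each $b$ fails to be good with probability at most $8(2+\kappa)M^2J/T$.

Let the nonrandom matrices $W_b$ attain $\theta_K$, and put $w_b=\sigma_M^2(W_b^{1/2}\bar\Lambda_b)/J$. Weyl's inequality and part (a) give
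$$\Big(\sum_bw_b\Big)^{1/2}\ge\sqrt{\theta_K}-C\sqrt\Delta .$$
By Markov's inequality, the good arcs carry at least half of $\sum_bw_b$ with the stated probability. On a good arc,
$$v_{M-1}(W_b^{1/2}\bar\Lambda_bF_{[b]})\ge\sigma_M^2(W_b^{1/2}\bar\Lambda_b)\,\sigma_M^2(F_{[b]})\ge w_b/4 .$$
Now apply (7) with $m=M-1$. ∎

### 2.2 The strength of the weakest factor

The classical measure of strength is the integrated dynamic eigenvalue
$$\bar\lambda=\int\lambda_M\big(\Lambda(\omega)^*\Lambda(\omega)\big).$$
Clearly $\theta\le\theta_K\le\bar\lambda$. For $M=0$ we set all three equal to $\infty$. The next result gives the reverse comparison.

**Proposition 2.** *Let $M\ge 1$. Suppose that on each band the columns of a matrix function $\Psi(\omega)$ lie in a fixed subspace of dimension at most $n$. Then*
$$\sqrt{n\theta_K}\ge\sqrt{\bar\lambda}-\Big(\int\|\Lambda-\Psi\|_F^2\Big)^{1/2}.$$

*Proof.* Let $P$ be the projection on the subspace of a given band. Some $W\in\mathcal W$ satisfies $W\succeq P/n$. On that band,
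$$\sigma_M(P\Lambda)\ge\sigma_M(\Lambda)-\|(I-P)\Lambda\|_F\ge\sigma_M(\Lambda)-\|\Lambda-\Psi\|_F .$$
Minkowski's inequality completes the proof. ∎

Take $K=1$ and $M$ fixed. Truncating a filter at lag $k_0$ gives $n\le(2k_0+1)M$. We obtain three standard cases.

**Model 1 (finitely many lags).** If the number of lags is bounded, then $\theta\asymp\bar\lambda$. In the static model, $\bar\lambda/M\le\theta\le\bar\lambda=\lambda_M(\Lambda_0'\Lambda_0)$.

**Model 2 (factors of arbitrary, different strengths).** Let $\Lambda(\omega)=\Gamma(\omega)\operatorname{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_M})$, where $N\ge\alpha_1\ge\dots\ge\alpha_M>0$ and
$$\sum_k(1\vee|k|)^{2s}\|\Gamma_k\|_F^2\le L,\qquad\int\lambda_M(\Gamma^*\Gamma)\ge c_0 .$$
Then Assumption 2 holds and $\theta\asymp\bar\lambda\asymp\alpha_M$. Indeed, $\bar\lambda\le L\alpha_M$ and $\lambda_M(\Lambda^*W\Lambda)\ge\alpha_M\lambda_M(\Gamma^*W\Gamma)$. It remains to apply Proposition 2 to $\Gamma$, truncated at a large fixed lag.

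**Model 3 (geometric decay).** Let $\|\Lambda_k\|_F^2\le CN\gamma^{|k|}$ with $0<\gamma<1$, as for uniformly stable ARMA loadings with unit-specific coefficients. If $\bar\lambda\ge1$, truncation at a lag of order $\ln N$ gives $\theta\ge c_0\bar\lambda/\ln N$.

## 3 Estimation on the number of factors in a generalised dynamic factor model

Write $l_j(Y)=\sigma_j^2(Y)/T$. The criterion of Bai and Ng (2002) is $N^{-1}\sum_{j\ge m}l_{j+1}(X)+m\,g(N,T)$, where the penalty satisfies $\min(N,T)\,g(N,T)\to\infty$. We replace $l_{j+1}(X)$ by $D(j)$ and keep the penalty:

$$PC(m)=\frac1N\sum_{j\ge m}D(j)+m\,g(N,T).$$

The sequence $D(j)$ is nonincreasing and vanishes for $j\ge N$. With $\tau=Ng(N,T)$, the smallest minimiser of $PC$ is therefore

$$\hat M=\min\{m\ge0:\ D(m)\le\tau\}. \tag{9}$$

No upper bound on $m$ has to be specified.

**Theorem 1.** *Let Assumptions 1–3 hold with $s\ge1/2$, and let $N,T\to\infty$.*

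*(i) Let $\tau$ be nonrandom with $1+N/T=o(\tau)$, and let $J$ satisfy $\Delta=o(\tau)$. Then $P(\hat M\le M)\to1$. If also $M^2J/T\to0$ and $\theta\ge9\tau$, then $P(\hat M=M)\to1$. For bounded $M$, a suitable $J$ exists for every such $\tau$ and depends only on $N$, $T$ and $\tau$.*

*(ii) Let $s>1/2$, let $M$ be fixed, let $N/T\to c\in(0,\infty)$, and put $r=\lceil\sqrt N\rceil$. Suppose that $l_1(e)$ and $l_{2r}(e)$ converge in probability to the same limit $l_+\in(0,\infty)$. Take*
$$J=\lfloor T/\ln T\rfloor,\qquad\tau=2\,l_r(X).$$
*Then $P(\hat M=M)\to1$ whenever $\liminf\theta\ge47\,l_+$, and in particular whenever $\theta\to\infty$.*

*Proof.* (i) By Assumption 3 and Proposition 1(a), $\nu_1+\eta+\sqrt\Delta=o_P(\sqrt\tau)$. Part (b) of that proposition gives $D(M)=o_P(\tau)$. If $M\ge1$, part (c) gives $\sqrt{D(M-1)/\tau}\ge\sqrt{9/8}-o_P(1)$. This proves the first two claims.

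For the last claim, put $w=\tau/(1+N/T)$ and $J=\lceil T/\sqrt{\min(w,T)}\rceil$. Then $J/T\to0$. Since $s\ge1/2$, we also have $\Delta\le LN/J\le L\tau/\sqrt w=o(\tau)$.

(ii) We first show that $l_r(\chi)=o_P(1)$, which is trivial for $M=0$. Otherwise let $k_0=\lfloor r/(8M)\rfloor$. For large $N$, the part of $\chi$ with lags $|k|\le k_0$ has rank at most $r/2$. The remainder $\chi^{>}$ satisfies $\mathbb E\|\chi^{>}\|_F^2/T\le LNk_0^{-2s}$. Hence
$$l_r(\chi)\le\frac{2\|\chi^{>}\|_F^2}{rT}=O_P(N^{1/2-s}).$$
Weyl's inequalities give
$$\sigma_{2r}(e)-\sigma_r(\chi)\le\sigma_r(X)\le\sigma_1(e)+\sigma_r(\chi),$$
so $\tau\to2l_+$ in probability. Since $s>1/2$, we have $\Delta\to0$. Proposition 1 now yields
$$\sqrt{D(M)}\le\sqrt{l_+}+o_P(1),\qquad\sqrt{D(M-1)}\ge\sqrt{\theta/8}-\sqrt{l_+}-o_P(1),$$
the second bound applying when $M\ge1$. The claim follows because $47>8(1+\sqrt2)^2$. ∎

Part (i) covers the Bai–Ng penalty $g=\frac{N+T}{NT}\ln\min(N,T)$. If $\theta/\tau\to\infty$, the same proof allows the penalty to be multiplied by any noise variance estimate that is bounded away from zero and infinity in probability.

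Calibrating the threshold at the empirical noise edge, as in part (ii), is the idea of Onatski (2010). The condition on $e$ says that the noise has no outlying eigenvalues. By Bai and Silverstein (1998), it holds for $e_t=\Omega^{1/2}\xi_t$ when the $\xi_{it}$ are i.i.d. standardised variables with a finite fourth moment and $\Omega\neq0$ has finitely many fixed eigenvalues with positive limiting proportions. This includes the error designs of Wang and Jiang (2022, Section 4).

We next ask what happens to factors of bounded strength, which we now regard as part of $e$. For an integer $r\ge0$, define
$$D^{(r)}(m)=\max\{V(m,W):\ 0\preceq W\preceq I,\ \operatorname{tr}W\le r\}.$$
This is again a convex programme, with $D^{(0)}=0$ and $D^{(1)}=D$.

**Theorem 2.** *Let Assumptions 1–3 hold with $s>1/2$. Let $M\ge1$ be fixed, $N/T\to c\in(0,\infty)$ and $J=\lfloor T/\ln T\rfloor$. Suppose that*

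- *$\lambda_M(\Lambda(\omega)^*W_0\Lambda(\omega))\to\infty$ in measure for some nonrandom $W_0\in\mathcal W$;*
- *$e$ is independent of $\{F_t\}$, and $O_1eO_2$ has the law of $e$ for all orthogonal matrices $O_1,O_2$.*

*Then, for every fixed $r\ge1$,*
$$D^{(r)}(M)-D^{(r-1)}(M)=l_r(e)+o_P(1).$$

*Proof.* Put $S=l_1(e)+\dots+l_r(e)=O_P(1)$. It suffices to prove $D^{(r)}(M)=S+o_P(1)$. Here $\Delta\to0$, $J/T\to0$ and $\bar h\to1$. Every admissible $W$ satisfies $\operatorname{tr}(Wee')/T\le S$, so (2) and (7) give $D^{(r)}(M)\le S+o_P(1)$.

For the lower bound, let the rows of the $r\times N$ matrix $P$ be the leading left singular vectors of $e$. By invariance, we may take the left and right singular vectors to be uniformly distributed and independent of $\{F_t\}$. Fix $\varepsilon\in(0,1)$ and use the admissible weight
$$W=(1-\varepsilon)P'P+\varepsilon W_0 .$$
Draw $b$ uniformly from $\{1,\dots,J\}$, independently of everything else. The stochastic orders below include this draw. Put $f=\sqrt J\,F_{[b]}$ and $z=\sqrt J\,Pe_{[b]}$. We claim that

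$$ff^*=I_M+o_P(1),\qquad\|z\|_F^2=S+o_P(1),\qquad zf^*=o_P(1). \tag{10}$$

The first relation follows from (8). For the second, let $\zeta$ be uniform on the unit sphere of $\mathbb R^T$. Then $TJ\zeta'Q_b\zeta$ has mean $\bar h$ and variance at most $2J^2\|Q_b\|_F^2\le2J/T$. Apply this to each of the $r$ right singular vectors. For the third, independence gives
$$\mathbb E\big(\|zf^*\|_F^2\mid e,P,b\big)=MJ^2\|PeQ_b\|_F^2\le M(J/T)\|z\|_F^2 .$$

Since $\mathbb E\eta^2\to0$ and $\sum_b\|W_0^{1/2}e_{[b]}\|_F^2\le l_1(e)$, we also have, in Frobenius norm,

$$\sqrt J\,PX_{[b]}=z+P\bar\Lambda_bf+o_P(1),\qquad\sqrt J\,W_0^{1/2}X_{[b]}=W_0^{1/2}\bar\Lambda_bf+O_P(1). \tag{11}$$

Moreover, $\mathbb E\|P\bar\Lambda_b\|_F^2\le(r/N)\int\|\Lambda\|_F^2\le rL$. By Proposition 1(a) and the hypothesis on $W_0$, $\sigma_M(W_0^{1/2}\bar\Lambda_b)\to\infty$ in probability.

Let $\Pi$ attain the minimum in (4) for $m=M$, and put
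$$\xi_b=Jv_M(W^{1/2}X_{[b]})=(1-\varepsilon)J\|PX_{[b]}\Pi\|_F^2+\varepsilon J\|W_0^{1/2}X_{[b]}\Pi\|_F^2 .$$
The average of $\xi_b$ over $b$ is $V(M,W)=O_P(1)$, so $\xi_b=O_P(1)$. The second relation in (11) then forces $f\Pi=o_P(1)$.

Let $f_1=f(I-\Pi)=f+o_P(1)$. Since $I-\Pi$ has rank $M$, it equals $f_1^*(f_1f_1^*)^{-1}f_1$ with probability tending to one. Thus (10) gives $z\Pi=z+o_P(1)$. The first relation in (11) now yields
$$\xi_b\ge(1-\varepsilon)S-o_P(1).$$
So the fraction of arcs with $\xi_b<(1-\varepsilon)S-\varepsilon$ tends to zero in mean. As $\xi_b\ge0$, averaging over $b$ gives $V(M,W)\ge(1-\varepsilon)S-\varepsilon-o_P(1)$. Let $\varepsilon\to0$. ∎

The first hypothesis holds in Model 2 if $\alpha_M\to\infty$ and $\lambda_M(\Gamma^*\Gamma)\ge c_0$ at all frequencies. One takes for $W_0$ the normalised projection on the columns of $\Gamma_k$, $|k|\le k_0$, with $k_0\to\infty$ and $k_0=o(\alpha_M)$.

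The second hypothesis holds if the $e_t$ are i.i.d. Gaussian with a generalised spiked covariance matrix whose eigenvectors are drawn uniformly, as in Model 2 of Wang and Jiang (2022). Under the conditions of Theorem 1(i), $M$ can be replaced by $\hat M$. The first-order limits of the static spiked model then apply unchanged. For example, over white noise of variance $\sigma^2$, an additional static factor of fixed strength $\alpha$ produces an outlier exactly when $\alpha>\sigma^2\sqrt c$ (Baik and Silverstein, 2006), just as if the dynamic factors were absent.

## 4 Optimality study

For uniform statements we replace Assumption 3 by a quantitative version.

**Assumption 4.** $\mathbb E\exp(\sum_{i,t}a_{it}e_{it})\le\exp(\rho\sum_{i,t}a_{it}^2/2)$ for all real $a_{it}$.

This holds for centred Gaussian errors whose $NT\times NT$ covariance matrix has norm at most $\rho$. It implies Assumption 3 by Lemma A.2.

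Fix $s,L,\rho>0$, $\kappa\ge0$ and an integer $m_0\ge2$. Let
$$\mathcal R(\alpha)=\inf_{\tilde M}\ \sup\ P(\tilde M\ne M),$$
where the infimum is over all estimators. The supremum is over all models (1) that satisfy Assumptions 1, 2 and 4 with $M\le m_0$ and $\theta\ge\alpha$. Define $\bar{\mathcal R}(\alpha)$ in the same way with $\bar\lambda\ge\alpha$. This larger class contains weak factors that are spread thinly over very many lags. Put

$$\psi=1+\frac NT+\frac N{T^{2s}},\qquad\bar\psi=1+\frac N{T^{2s/(2s+1)}} .$$

**Theorem 3.** *For every $\delta>0$ there are positive constants $c_0,C,n_0$, depending only on $\delta,s,L,\rho,\kappa,m_0$, such that for all $N,T\ge n_0$,*
$$\mathcal R(C\psi)\le\delta,\qquad\mathcal R(c_0\psi)\ge\tfrac12-\delta,$$
$$\bar{\mathcal R}(C\bar\psi)\le\delta,\qquad\bar{\mathcal R}(c_0\bar\psi)\ge\tfrac12-\delta .$$
*The first upper bound is attained by (9). The second is attained by (9) with $D_K$ in place of $D$, where $K\asymp T^{1/(2s+1)}$.*

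*Proof. Upper bounds.* Choose $\varepsilon\le1/4$ with $16(2+\kappa)m_0^2\varepsilon\le\delta/2$, and let $J$ be a power of two in $(\varepsilon T/2,\varepsilon T]$. Then $\Delta\le C\psi\le2C\bar\psi$.

Let $Q$ be the sum of the $Q_b$ over one band. The real matrix $Q+\bar Q$ dominates $Q$, has norm at most $2/T$, and has trace at most $2/K$. Applying Lemma A.2 to its square root and summing over the bands gives

$$\mathbb E\nu_K^2\le C\rho\,(1+NK/T). \tag{12}$$

Take $K=1$. By (12), Proposition 1(a) and Markov's inequality, there is $C_1$ such that $(\nu_1+\eta)^2\le C_1\psi$ with probability at least $1-\delta/2$. Set $\tau=C_1\psi$. If $\theta\ge C\psi$ with $C$ large enough, Proposition 1(b) and (c) give $\hat M=M$ with probability at least $1-\delta$.

For $\bar{\mathcal R}$, let $K$ be the power of two with $K\le T^{1/(2s+1)}<2K$. It divides $J$ for large $T$, and (12) is at most $C\bar\psi$. Let $\Psi$ be the approximation of Lemma A.1 with $p=\lceil s\rceil$. On each band its columns span at most $pM$ dimensions. By Proposition 2,
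$$\sqrt{pM\theta_K}\ge\sqrt{\bar\lambda}-C\sqrt N\,K^{-s}\ge\sqrt{\bar\lambda}-C\sqrt{\bar\psi}.$$
The preceding argument now applies with $D_K$, $\theta_K$ and $\bar\psi$.

*Lower bounds.* Both risks are nonincreasing in $\alpha$, so it suffices to treat each term of $\psi$ and $\bar\psi$ separately. All factors below are i.i.d. standard Gaussian, and $a_1,a_2$ are orthonormal vectors.

*The term $1$.* Let $\beta=\min(\rho,L)$. The process $\sqrt\beta\,a_1F_t$ is a one-factor model with $\theta=\bar\lambda=\beta$. It is also an admissible error with $M=0$. Hence $\mathcal R(\beta)\ge1/2$ and $\bar{\mathcal R}(\beta)\ge1/2$.

*The term $NT^{-2s}$.* Let $\beta=LNT^{-2s}/2$. With the same error law, independent of the factors, compare

$$\chi_t=\sqrt{LN/2}\;a_1F_{1t}+\sqrt\beta\,a_2F_{1,t-T}\quad\text{and}\quad\chi_t=\sqrt{LN/2}\;a_1F_{1t}+\sqrt\beta\,a_2F_{2t}. \tag{13}$$

Both satisfy Assumption 2 and have $\theta\ge\beta/2$. The first has one factor and the second has two. Yet $(X_1,\dots,X_T)$ has the same law in both, because $F_{1,1-T},\dots,F_{1,0}$ are independent of $F_{11},\dots,F_{1T}$. Hence $\mathcal R(\beta/2)\ge1/2$.

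*The remaining terms.* Let $1\le K\le T^{1/(2s+1)}$ and $\beta=\min(\rho,L)/2$. Let $G$ be an $N\times K$ standard Gaussian matrix. Independently, let $U$ be the $K\times T$ matrix with entries $U_{kt}=F_{t-k}$, for a scalar factor $F_t$. Consider
$$X=\sqrt{\beta/T}\;GU .$$

Given $G$, this is a one-factor model with lags $1,\dots,K$. On the event $NK/2\le\|G\|_F^2\le2NK$, it satisfies Assumption 2 and has $\bar\lambda\ge\beta NK/(2T)$.

Given $U$, the matrix $X$ is centred Gaussian with a covariance of norm $\beta\|U\|^2/T$. On the event $\|U\|^2\le2T$, it is an admissible error with $M=0$.

For $N,T\ge n_0$, each event has probability at least $1-\delta$, by Chebyshev's inequality and Lemma A.3. An estimator with maximal error probability $R$ therefore satisfies
$$1\le P(\tilde M\ne1)+P(\tilde M\ne0)\le2R+2\delta .$$
Thus $\bar{\mathcal R}(\beta NK/(2T))\ge1/2-\delta$. The choice $K=\lfloor T^{1/(2s+1)}\rfloor$ gives the second term of $\bar\psi$. For $K=1$ we have $\theta=\bar\lambda$, which gives the term $N/T$ of $\psi$. ∎

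After reducing $\beta$, independent Gaussian white noise of variance $\rho/2$ can be added in each construction. The lower bounds therefore do not rest on degenerate errors.

Suppose now that $N\asymp T$. Then $\psi\asymp1$ exactly when $s\ge1/2$. The matching lower bound uses only the first two constructions, so it holds already for errors that are i.i.d. over time. Two further consequences follow.

First, $s>1/2$ cannot be weakened to $s=1/2$ in Theorem 2. With $s=1/2$ and standard Gaussian errors, the first model in (13) meets all the other hypotheses. It has the law of the second, static model, for which $\theta\ge LN/(4T)$ and Assumption 2 holds with $s=1$. For large $L$, Proposition 1(c) shows that $D(1)$ stays above the limit of $l_1(e)$.

Second, the logarithm in Model 3 is necessary. The third construction with $K=\lfloor\ln T/\ln(1/\gamma)\rfloor$ and small $\beta$ has geometrically decaying loadings with probability tending to one. In that class the threshold for $\bar\lambda$ is thus exactly of order $\ln N$.

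## 5 Comparison with eigenvalue thresholding

In our notation, a criterion of the additive Hallin–Liška form compares the integrated eigenvalues
$$\ell_j(X)=\sum_b\lambda_j\big(X_{[b]}X_{[b]}^*\big)$$
with a threshold. We show that this loses a power of $N$ even when there is only one lag. Let $N=T$, let $a_1,a_2,a_3$ be orthonormal, and let all factors and errors be independent standard Gaussian variables. Put
$$X_t=\sqrt N(a_1F_{1t}+a_2F_{1,t-1})+e_t,\qquad\tilde X_t=X_t+\sqrt\alpha\,a_3F_{2t}.$$

**Proposition 3.** *Let $J=o(T)$ be arbitrary, and let $\alpha\to\infty$ with $\alpha=o(N^{1/3})$. Then $\ell_2(\tilde X)/\ell_2(X)\to1$ in probability. Hence no nonrandom threshold for the $\ell_j$ is consistent both for the two-factor panel $\tilde X$ and for the one-factor panel $2X$. The estimator of Theorem 1(ii) is consistent for both.*

*Proof.* By Weyl's inequality, the map $d\mapsto\{\sum_b\lambda_2(\int_{A_b}dd^*)\}^{1/2}$ is 1-Lipschitz on $L^2$. Therefore $\sqrt{\ell_2(\tilde X)}-\sqrt{\ell_2(X)}=O_P(\sqrt\alpha)$. For the first claim it suffices to show that $\ell_2(X)\ge c_0N^{1/3}$ with probability tending to one.

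Consider first $J\ge T^{1/3}$. If $h_t=h_{t'}=1$ and $|t-t'|\le J/2$, then $|(Q_b)_{tt'}|\ge2/(\pi JT)$. Together with (2), this gives
$$\frac{c_0}{JT}\le\operatorname{tr}Q_b^2\le\frac1{T^2}+\frac{\lambda_2(Q_b)}J,$$
so $\lambda_2(Q_b)\ge c_0/T$ for large $T$. The part of $X$ orthogonal to $a_1,a_2$ is an $(N-2)\times T$ standard Gaussian matrix $Z$. Consider the span of the real and imaginary parts of the two leading eigenvectors of $Q_b$, which has dimension at most four. On this span, $\|Zx\|^2\ge N\|x\|^2/2$ except with probability $Ce^{-c_0N}$. A union bound over $b$ gives $\ell_2(X)\ge c_0J$.

Next let $J<T^{1/3}$. Projecting on the span of $a_1,a_2$ can only decrease $\ell_2$. By (6), the projection of $d_X$ differs from $\Lambda d_F$ by $O_P(1)$ in $L^2$, where $\Lambda=\sqrt N(a_1+a_2e^{-i\omega})$. Direct calculation gives
$$\lambda_2\Big(\int_{A_b}\Lambda\Lambda^*|d_F|^2\Big)=N\min_{\omega_0}\int_{A_b}\{1-\cos(\omega-\omega_0)\}\,|d_F(\omega)|^2 .$$
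Divide each arc into four equal parts. By the calculation leading to (8), the integral of $|d_F|^2$ over every part is at least $c_0/J$, except with probability $CJ^2/T\to0$. For any $\omega_0$, one of the four parts is at circular distance at least $\pi/(4J)$ from $\omega_0$. So the display is at least $c_0N/J^3$ for every $b$. Since $N/J^2\to\infty$, it follows that $\ell_2(X)\ge c_0N/J^2\ge c_0N^{1/3}$.

This proves the first claim. The second follows from $\ell_2(2X)=4\ell_2(X)$. For the last, Proposition 2 gives $\theta\ge\alpha/3$ for $\tilde X$, while $\theta\ge4N$ for $2X$. ∎

## 6 Conclusion

We have constructed an information criterion for the generalised dynamic factor model from a maximised weighted residual variance. With half a derivative of the loadings, it counts dynamic factors at the static rate, and for proportional $N$ and $T$ no method can do so with less smoothness. With more than half a derivative, it also preserves the static phase transition for generically oriented factors of bounded strength.

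The results are theoretical, and their constants have not been optimised. The lower bounds $N/T$ and $NT^{-2s/(2s+1)}$ use errors that are not stationary in time. For stationary Gaussian errors, we have not determined the optimal threshold for $\bar\lambda$, nor the one for $\theta$ when $N/T\to\infty$.

## Appendix A: Auxiliary lemmas

**Lemma A.1.** *Let Assumption 2 hold, and let $K,p\ge1$ be integers. There is a matrix function $\Psi$, polynomial of degree less than $p$ on each of $K$ equal arcs, such that*
$$\int\|\Lambda-\Psi\|_F^2\le C_pLNK^{-2\min(s,p)} .$$

*Proof.* Let $H=\sum_{|k|\le K}\Lambda_ke^{-ik\omega}$. On each arc $I$, let $\Psi$ be the Taylor polynomial of $H$ of degree $p-1$ at the left endpoint. Integrating $p$ times gives $\|H-\Psi\|_{L^2(I)}\le(2\pi/K)^p\|H^{(p)}\|_{L^2(I)}$. By Parseval's identity,
$$\int\|\Lambda-\Psi\|_F^2\le2(2\pi)^{2p}\sum_k\min(1,|k|/K)^{2p}\|\Lambda_k\|_F^2 .$$
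Finally, $\min(1,|k|/K)^{2p}\le K^{-2\min(s,p)}(1\vee|k|)^{2s}$. ∎

**Lemma A.2.** *Under Assumption 4, every real nonrandom matrix $B$ with $T$ rows satisfies*
$$\mathbb E\|eB\|^2\le C\rho\big(N\|B\|^2+\|B\|_F^2\big).$$

*Proof.* We may assume $\|B\|=1$. We use Gaussian linearisation, as in Hsu et al. (2012). For a unit vector $x$ and an independent standard Gaussian vector $y$,
$$\mathbb E\exp\frac{\|B'e'x\|^2}{4\rho}=\mathbb E\exp\frac{x'eBy}{\sqrt{2\rho}}\le\mathbb E\exp\frac{\|By\|^2}4=\det\Big(I-\frac{B'B}2\Big)^{-1/2}\le e^{\|B\|_F^2/2}.$$
Take a $1/2$-net of the unit sphere with at most $5^N$ points. Then $\|eB\|\le2\max_x\|B'e'x\|$, where $x$ runs over the net. By Jensen's inequality,
$$\mathbb E\max_x\|B'e'x\|^2\le4\rho\big(N\ln5+\|B\|_F^2/2\big).\qquad∎$$

**Lemma A.3.** *Let $F_t$ be i.i.d. standard Gaussian variables, and let $U=(F_{t-k})_{k\le K,\,t\le T}$. Then $P(\|U\|^2\le2T)\to1$ as $T\to\infty$, uniformly over $1\le K\le T^{1/(2s+1)}$.*

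*Proof.* Put $x_t=F_t$ for $1-K\le t\le T-1$ and $x_t=0$ otherwise, and let $\gamma_k=\sum_tx_tx_{t+k}$. Then $UU'\preceq(\gamma_{k-k'})_{k,k'\le K}$. Hence
$$\|U\|^2\le\gamma_0+\sup_\omega|q(\omega)|,\qquad q(\omega)=\sum_{0<|k|<K}\gamma_ke^{ik\omega}.$$
For fixed $\omega$, $q(\omega)=x'Bx$ with $B$ real symmetric, $\operatorname{tr}B=0$, $\|B\|_F^2\le4TK$ and $\|B\|\le2K$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P(|x'Bx|>y)\le2\exp\{-c_0\min(y^2/\|B\|_F^2,\ y/\|B\|)\}.$$
So $P(|q(\omega)|>T/4)\le2e^{-c_0T/K}$. By Bernstein's inequality for trigonometric polynomials, $\sup|q|$ is at most twice the maximum of $|q|$ over $7K$ equally spaced points. Thus $\sup|q|\le T/2$ except with probability $14Ke^{-c_0T/K}\to0$. Finally, $\gamma_0\le3T/2$ with probability tending to one. ∎
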